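# Entropy Contraction Implies Zero-Error $\mathsf E_\gamma$-Mixing for Sparse Markov Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a finite reversible Markov chain with stationary distribution $Q$. Suppose that each step begins with a channel that contracts relative entropy to $Q$ by a factor $1-\kappa$ and whose nonzero posterior probabilities are at least $p$. The channel may be the transition kernel itself. We prove that, for $1<\gamma\le2$, the zero-error $\mathsf E_\gamma$-mixing time is at most**

$$\Big\lceil \frac2\kappa\Big(\log\log\frac e{Q_{\min}}+\log\frac1p+\log\frac1{\gamma-1}+5\Big)\Big\rceil .$$

**The log-Sobolev method gives the product of the first two logarithmic terms instead of their sum. In this class of chains, the constant $2$ is optimal and none of the three logarithmic terms can be removed. We prove analogous bounds under non-linear entropy contraction, under a modified log-Sobolev inequality, and for non-reversible chains whose time reversal satisfies the same assumptions. The main tool is an asymptotically sharp theorem that derives one-step hypercontractivity from one-step entropy contraction and the lower bound $p$. It answers a question of Salez for finite state spaces. As applications, we obtain an optimal worst-case pointwise mixing bound for matroid bases and pure differential privacy guarantees for Markov chain samplers.**

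## I. Introduction

Let $\mathsf K$ be a Markov kernel on a finite set $\mathcal X$, with a stationary distribution $Q$ of full support, and let $Q_{\min}=\min_xQ(x)$. Mixing in total variation allows the chain to misrepresent rare events by an arbitrarily large factor. Zamanlooy, Asoodeh, Diaz and Calmon [1] studied a notion that excludes this. The *zero-error $\mathsf E_\gamma$-mixing time* $t^{\mathsf K}_\gamma(0)$ is the first $n$ such that $\mathsf K^n(y|x)\le\gamma Q(y)$ for all $x,y$. Pointwise estimates of this kind are what pure differential privacy requires.

The quantitative bounds in [1] come from strong data processing inequalities (SDPI), and they require every two rows of $\mathsf K$ to overlap. Later work treats approximately private mechanisms [2], and mixing with positive error for Langevin and Metropolis–Hastings algorithms [3]. Chains that make local moves on a large discrete space, however, have many pairs of rows with disjoint supports.

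Such chains often satisfy a different SDPI, going back to Ahlswede and Gács [4]: $D(P\mathsf K\|Q)\le(1-\kappa)D(P\|Q)$ for all $P$. This inequality and its continuous-time version, the modified log-Sobolev inequality (MLSI), underlie many optimal mixing bounds [5]–[7]. By Pinsker's inequality, the total variation distance is at most $\varepsilon$ once

$$n\ge\frac1\kappa\Big(\log\log\frac1{Q_{\min}}+\log\frac1{2\varepsilon^2}\Big).\tag{1}$$

Pointwise estimates are usually derived from the stronger log-Sobolev inequality [8], [9]. Salez, Tikhomirov and Youssef [10] showed that, for reversible chains with nonzero transition probabilities at least $p$, an MLSI can be upgraded to a log-Sobolev inequality at the cost of a factor of order $\log(1/p)$. That cost is unavoidable. The resulting pointwise mixing bound, which is the best general one we know of, has order

$$\frac1\kappa\cdot\log\frac1p\cdot\log\log\frac1{Q_{\min}}.\tag{2}$$

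We show that the two logarithms in (2) can be added instead of multiplied. Consequently, whenever $1/p$ is at most polynomial in $\log(1/Q_{\min})$, as is typical for local moves, the bound (1) holds pointwise up to a constant factor. Our results are as follows.

- Theorem 1 shows that a finite channel that contracts relative entropy is hypercontractive, with exponents depending only on $\kappa$ and on its least nonzero posterior probability. Salez [11] asked whether such a one-step implication holds for sufficiently regular reversible kernels. Our answer needs no reversibility and is asymptotically sharp.
- Theorem 2 gives the additive bound on $t^{\mathsf K}_\gamma(0)$ when $\mathsf K$ and its time reversal both begin with such a channel. In particular, the bases-exchange walk on any matroid of rank $r$ on $m$ elements mixes pointwise in $O(r\log m)$ steps, which is optimal in the worst case.
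- Theorem 3 transfers non-linear SDPIs for such channels from relative entropy to Rényi divergences. The resulting mixing bound (Theorem 4) does not involve $Q_{\min}$ if large entropies contract fast enough.
- Theorem 5 proves the additive bound when one-step contraction is replaced by an MLSI.
- Section VII converts these estimates into pure privacy guarantees.

The idea is that the factor $\log(1/p)$ is not lost at all Rényi orders. At order $\beta$, contraction is slowed by a factor of about $1+(\beta-1)\log(1/p)$. A hypercontractive argument raises $\beta-1$ from $1/\log(1/Q_{\min})$ to $1$ by successive doublings, and the extra costs of these doublings form a geometric series.

**Notation.** All alphabets are finite, $|\mathcal X|\ge2$, and logarithms are natural. The product $\mathsf{WM}$ denotes the channel $\mathsf W$ followed by $\mathsf M$. For a random variable $V\ge0$, let $\operatorname{Ent}(V)=\mathbb E[V\log V]-\mathbb EV\log\mathbb EV$. We write

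$$H:=\log\frac e{Q_{\min}}.$$

## II. Preliminaries

### A. Divergences

For $\gamma\ge1$, let $\mathsf E_\gamma(P\|Q)=\sum_x(P(x)-\gamma Q(x))_+$. It vanishes exactly when $P\le\gamma Q$. If $f=P/Q$, the relative entropy and the Rényi divergence of order $\beta>1$ are

$$D(P\|Q)=\operatorname{Ent}_Q(f),\qquad D_\beta(P\|Q)=\frac{\log\mathbb E_Qf^\beta}{\beta-1}.$$

### B. Strong Data Processing Inequalities

Let $\mathsf W$ be a channel from $\mathcal X$ to $\mathcal Y$, and let $Q$ have full support. We discard outputs of probability zero. The backward channel and its action on functions are

$$\mathsf W^*(x|y)=\frac{Q(x)\mathsf W(y|x)}{Q\mathsf W(y)},\qquad \mathsf W^*f(y)=\sum_x\mathsf W^*(x|y)f(x).$$

If $f=P/Q$, then $\mathsf W^*f=P\mathsf W/Q\mathsf W$. Norms and entropies are taken under $Q$ on $\mathcal X$ and under $Q\mathsf W$ on $\mathcal Y$. By Jensen's inequality, $\|\mathsf W^*f\|_\beta\le\|f\|_\beta$ for $\beta\ge1$. Define

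$$\eta(Q,\mathsf W)=\sup_{P\ne Q}\frac{D(P\mathsf W\|Q\mathsf W)}{D(P\|Q)},$$

and let $p(Q,\mathsf W)$ be the least nonzero entry of $\mathsf W^*$.

### C. Regular Markov Kernels

Suppose that $Q\mathsf K=Q$, so that $\mathsf K^*$ is the time reversal of $\mathsf K$. For $\kappa\in(0,1]$ and $p\in(0,1)$, we call $\mathsf K$ *$(\kappa,p)$-regular* if $\mathsf K=\mathsf{WM}$ for some channels $\mathsf W,\mathsf M$ with

$$\eta(Q,\mathsf W)\le1-\kappa,\qquad p(Q,\mathsf W)\ge p.$$

For example, a reversible kernel with $\eta(Q,\mathsf K)\le1-\kappa$ and nonzero entries at least $p$ is $(\kappa,p)$-regular, with $\mathsf M$ the identity. The factorization is useful for samplers that first erase part of the state and then resample it.

### D. Mixing Times

As in [1], $t_\gamma^{\mathsf K}(\varepsilon)$ is the least $n\ge1$ with $\max_x\mathsf E_\gamma(\mathsf K^n(\cdot|x)\|Q)\le\varepsilon$. We control the two-sided error

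$$d_\infty(\mathsf K):=\max_{x,y}\Big|\frac{\mathsf K(y|x)}{Q(y)}-1\Big|.$$

If $d_\infty(\mathsf K^n)\le\gamma-1$, then $t_\gamma^{\mathsf K}(0)\le n$.

## III. Hypercontractivity Through Entropy Contraction

For $\beta>1$ and $p\in(0,1)$, define

$$\Lambda_\beta(p):=1+\frac{\log(1/p)}{1-p^{1-1/\beta}},\qquad \ell(p):=2+\log\frac1p.$$

Since $s/(1-e^{-s})\le1+s$ for $s>0$, we have

$$\Lambda_\beta(p)\le\ell(p)+\frac1{\beta-1}.\tag{3}$$

**Theorem 1.** *Let $\eta(Q,\mathsf W)\le1-\kappa$ and $p(Q,\mathsf W)\ge p$. For every $\beta>1$ and every $u\ge0$,*

$$\|\mathsf W^*u\|_\beta\le\|u\|_\alpha,\qquad\text{where}\quad\frac\beta\alpha=1+\frac\kappa{\Lambda_\beta(p)}.$$

The proof uses two lemmas. The first is an inequality for a single random variable.

**Lemma 1.** *If $0\le V\le\mathbb EV/p$ almost surely and $\beta>1$, then*

$$\operatorname{Ent}(V)\le\Lambda_\beta(p)\Big(\mathbb EV-\big(\mathbb EV^{1/\beta}\big)^\beta\Big).$$

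*Proof.* By homogeneity, assume $\mathbb EV=1$. Put

$$b=1-\frac1\beta,\quad L=\log\frac1p,\quad N=(\mathbb EV^{1/\beta})^\beta\in(0,1],\quad a=\log\frac1N.$$

Let $g(s)=s/(1-e^{-bs})$, with $g(0)=1/b$. Since $1/g(s)=\int_0^be^{-ts}\,dt$, the function $g$ is positive and increasing on $\mathbb R$. Moreover, $g(s)-s=g(-s)$ is decreasing, so $g(L+a)\le g(L)+a$.

Consider

$$\psi(v)=v\log v-v+1,\qquad\varphi(v)=v-1-\beta(v^{1/\beta}-1).$$

Both functions vanish at $1$. The derivative $\varphi'(v)=1-v^{-b}$ has the sign of $v-1$, and $\psi'(v)=g(\log v)\varphi'(v)$. Integrating from $1$ in either direction gives

$$\psi(v)\le(g(L)+a)\,\varphi(v)\qquad\text{for }0\le v\le e^{L+a}.$$

The variable $U=V/N$ lies in this range and satisfies $\mathbb EU^{1/\beta}=1$. Therefore

$$N\,\mathbb E\varphi(U)=1-N,\qquad N\,\mathbb E\psi(U)=\operatorname{Ent}(V)+a-(1-N).$$

Combining the last two displays gives $\operatorname{Ent}(V)\le(1+g(L))(1-N)-aN$. Since $1+g(L)=\Lambda_\beta(p)$, the lemma follows. ∎

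Apply Lemma 1 to $V=u(X)^\beta$ with $X\sim\mathsf W^*(\cdot|y)$. Its hypothesis holds because every possible value of $X$ has probability at least $p$. Averaging over $y\sim Q\mathsf W$ gives our basic inequality:

$$\operatorname{Ent}(u^\beta)-\operatorname{Ent}\big(\mathsf W^*(u^\beta)\big)\le\Lambda_\beta(p)\big(\|u\|_\beta^\beta-\|\mathsf W^*u\|_\beta^\beta\big).\tag{4}$$

The second lemma is a standard form of the log-convexity of norms.

**Lemma 2.** *If $u\ge0$, $\|u\|_\beta=1$ and $0<\alpha\le\beta$, then*

$$\|u\|_\alpha^\beta\ge\exp\big(-(\beta/\alpha-1)\operatorname{Ent}(u^\beta)\big).$$

*Proof.* Let $\nu=u^\beta Q$. By Jensen's inequality,

$$\mathbb E_Qu^\alpha=\mathbb E_\nu u^{\alpha-\beta}\ge\exp\big((\alpha/\beta-1)\operatorname{Ent}(u^\beta)\big).$$

Raise both sides to the power $\beta/\alpha$. ∎

*Proof of Theorem 1.* Entropy contraction and (4) give

$$\kappa\operatorname{Ent}(u^\beta)\le\Lambda_\beta(p)\big(\|u\|_\beta^\beta-\|\mathsf W^*u\|_\beta^\beta\big).\tag{5}$$

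Normalize $\|u\|_\beta=1$ and put $c=\kappa/\Lambda_\beta(p)$. By (5) and Lemma 2,

$$\|\mathsf W^*u\|_\beta^\beta\le1-c\operatorname{Ent}(u^\beta)\le e^{-c\operatorname{Ent}(u^\beta)}\le\|u\|_\alpha^\beta.\qquad∎$$

At $\beta=2$, the ingredients of this argument are known. Lemma 1 then plays the role of the log-Sobolev inequality for independent resampling [8]. Applying that inequality conditionally is familiar from the study of Gibbs samplers [12], and the passage from an inequality like (5) to discrete-time hypercontractivity is due to Miclo [9]. Log-Sobolev inequalities of other orders appear in [13], and comparisons of divergences under a bounded likelihood ratio appear in [14]. The new feature that we need is that the dependence on $p$ disappears as $\beta\to1$, at the rate given by (3).

The gain $c=\beta/\alpha-1$ in Theorem 1 is sharp in two regimes.

*Orders close to one.* Hypercontractivity with exponents $1<\alpha\le\beta$ implies $\eta(Q,\mathsf W)\le(1-1/\alpha)/(1-1/\beta)$; see [4], [11], [15]. With $\kappa=1-\eta(Q,\mathsf W)$, this says that $c\le\kappa(\beta-1)$. Since $(\beta-1)\Lambda_\beta(p)\to1$ as $\beta\to1$, Theorem 1 is asymptotically exact for every channel.

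*Fixed orders.* Let $p\le\kappa/2$, and let $Q$ be Bernoulli with $Q(1)=q:=p/\kappa$. Let $\mathsf W$ replace its input by $0$ with probability $\kappa$, and otherwise leave it unchanged. Then $p(Q,\mathsf W)\ge p$, and $\eta(Q,\mathsf W)\le1-\kappa$ by joint convexity. For $u=\mathbf 1_{\{1\}}$, we have $\|\mathsf W^*u\|_\beta^\beta\ge(1-\kappa)q$ and $\|u\|_\alpha^\beta=q^{1+c}$. Every admissible gain therefore satisfies

$$c\le\frac{-\log(1-\kappa)}{\log(\kappa/p)}.$$

The ratio of this bound to $\kappa/\Lambda_\beta(p)$ tends to $1$ as $p\to0$ and then $\kappa\to0$.

## IV. Mixing Time Through Linear Entropy Contraction

We now state the main result. For reversible chains, its two assumptions coincide.

**Theorem 2.** *Suppose that $\mathsf K$ and $\mathsf K^*$ are $(\kappa,p)$-regular, and let $\xi\in(0,1]$. Then $d_\infty(\mathsf K^n)\le\xi$ whenever*

$$n\ge\frac2\kappa\Big(\log H+\log\frac1p+\log\frac1\xi+5\Big).\tag{6}$$

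*In particular, $t^{\mathsf K}_{1+\xi}(0)$ is at most the ceiling of the right-hand side.*

The proof has two components. The first iterates the one-step estimate.

**Proposition 1.** *Let $Q\mathsf K=Q$ and $\kappa\in(0,1]$. Suppose that (5) holds with $\mathsf K$ in place of $\mathsf W$, for all $\beta>1$ and $u\ge0$. If $1<\alpha\le\beta$ and*

$$\kappa n\ge\log\frac{\beta-1}{\alpha-1}+\ell(p)\log\frac\beta\alpha,\tag{7}$$

*then $\|(\mathsf K^*)^nu\|_\beta\le\|u\|_\alpha$ for all $u\ge0$.*

Every $(\kappa,p)$-regular kernel satisfies the hypothesis, because $\|\mathsf K^*u\|_\beta=\|\mathsf M^*(\mathsf W^*u)\|_\beta\le\|\mathsf W^*u\|_\beta$.

*Proof.* Write $\ell=\ell(p)$. By (3) and the proof of Theorem 1, we have $\|\mathsf K^*u\|_{1+z}\le\|u\|_{1+z'}$ for every $z>0$, where

$$\frac{1+z}{1+z'}=1+\frac{\kappa z}{1+\ell z}.$$

Solving for $z'$ gives

$$z'=\frac{z(1+\ell z-\kappa)}{1+(\ell+\kappa)z}>0,\qquad z-z'=\frac{\kappa z(1+z)}{1+(\ell+\kappa)z}.$$

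The function $G(z)=\log z+\ell\log(1+z)$ is increasing and concave. Hence

$$G(z)-G(z')\ge G'(z)(z-z')=\kappa\,\frac{1+(\ell+1)z}{1+(\ell+\kappa)z}\ge\kappa.$$

Start from $z_0=\beta-1$ and apply the map $z\mapsto z'$ a total of $n$ times. Then $\|(\mathsf K^*)^nu\|_\beta\le\|u\|_{1+z_n}$. By (7), $G(z_n)\le G(\beta-1)-\kappa n\le G(\alpha-1)$, so $1+z_n\le\alpha$. ∎

The second component is the usual passage from $L^2$ bounds to pointwise bounds.

**Lemma 3.** *Let $\mathsf A$ and $\mathsf B$ preserve $Q$. Suppose that $\|\mathsf A(\cdot|x)/Q\|_2\le C$ and $\|\mathsf A^*(\cdot|x)/Q\|_2\le C$ for all $x$. Then*

$$d_\infty(\mathsf{ABA})\le C^2\sqrt{\eta(Q,\mathsf B)}.$$

*Proof.* Let $\mathbb E_Qh=0$. Applying entropy contraction to $(1+sh)Q$ and letting $s\to0$ gives $\|\mathsf B^*h\|_2^2\le\eta(Q,\mathsf B)\|h\|_2^2$. With $f=\mathsf A(\cdot|x)/Q$ and $g=\mathsf A^*(\cdot|y)/Q$, we have

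$$\frac{\mathsf{ABA}(y|x)}{Q(y)}-1=\mathbb E_Q\big[(g-1)\,\mathsf B^*(f-1)\big].$$

The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 2.* Take $\alpha=1+1/H$. The density of a point mass at $x$ has $\alpha$-norm $Q(x)^{-(1-1/\alpha)}\le e$. Let

$$a=\Big\lceil\frac{\log H+\ell(p)\log2}\kappa\Big\rceil\le\frac{\log H+\log(1/p)+3}\kappa.$$

Proposition 1 with $\beta=2$ gives $\|\mathsf K^a(\cdot|x)/Q\|_2\le e$ for all $x$, and the same holds for $\mathsf K^*$. By (6),

$$n-2a\ge\frac2\kappa\Big(\log\frac1\xi+2\Big).\tag{8}$$

Lemma 3, with $\mathsf A=\mathsf K^a$ and $\mathsf B=\mathsf K^{n-2a}$, now yields $d_\infty(\mathsf K^n)\le e^2e^{-\kappa(n-2a)/2}\le\xi$. ∎

The following example shows that Theorem 2 is tight. Let $Q$ be uniform on $\{1,\dots,q\}^r$, where $q,r\ge2$. Let $\mathsf K$ choose a uniform coordinate and, with probability $\theta$, resample it uniformly. All eigenvalues of $\mathsf K$ are nonnegative, and $1-\theta/r$ has multiplicity $r(q-1)$. By symmetry, $\mathsf K^n(x|x)/Q(x)=\operatorname{tr}\mathsf K^n$, so

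$$t^{\mathsf K}_{1+\xi}(0)\ge\Big(\frac r\theta-1\Big)\log\frac{r(q-1)}\xi.\tag{9}$$

Let $\mathsf W$ output the chosen index together with the new state. Then $p(Q,\mathsf W)=\theta/q$. Suppose that the one-coordinate channel contracts relative entropy to the uniform distribution by $1-\kappa_0$. By tensorization of entropy, $\mathsf W$ reduces $\operatorname{Ent}(f)$ by at least

$$\frac{\kappa_0}r\sum_i\mathbb E\operatorname{Ent}_i(f)\ge\frac{\kappa_0}r\operatorname{Ent}(f),$$

where $\operatorname{Ent}_i$ is the entropy in coordinate $i$ given the others. Thus we may take $\kappa=\kappa_0/r$.

- For $\theta=1$, we have $\kappa_0=1$. The bounds (6) and (9) agree up to an absolute factor for all $q,r,\xi$. Each of the three logarithmic terms in (6) can be made dominant, so each is necessary.
- For $q=2$, the one-coordinate channel is binary symmetric and $1-\kappa_0=(1-\theta)^2$ [4]. The ratio of (6) to (9) tends to $2/(2-\theta)$ as $r\to\infty$. Letting $\theta\to0$ shows that the leading constant $2$ is optimal.

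When $\theta=1$ and $q=r$, the log-Sobolev constant has order $1/(r\log r)$ [8]. The log-Sobolev bound therefore gives $r\log^2r$, whereas the true order is $r\log r$.

We next apply Theorem 2 to two standard samplers. Both are reversible.

**Corollary 1.** *Let $\xi\in(0,1]$ and $r\ge2$.*

*(i) Let $Q$ be a distribution on $r$ coordinates that satisfies $\operatorname{Ent}(f)\le C\sum_i\mathbb E\operatorname{Ent}_i(f)$ for all $f\ge0$. Suppose that its nonzero single-site conditional probabilities are at least $b$, and that $Q\ge b^r$ on its support. The random-scan Gibbs sampler reaches $d_\infty\le\xi$ in $O\big(Cr\log\frac r{b\xi}\big)$ steps.*

*(ii) On the bases of a matroid of rank $r$ on $m$ elements, let $Q(B)\propto\exp(\sum_{j\in B}w_j)$, where $0\le w_j\le\Delta$. The bases-exchange walk deletes a uniform element and then completes the basis with probability proportional to $Q$. It reaches $d_\infty\le\xi$ in $O\big(r(\Delta+\log\frac m\xi)\big)$ steps.*

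*Proof.* For (i), let $\mathsf W$ erase a uniform coordinate. Then $\kappa=1/(Cr)$, $p=b$ and $H\le1+r\log(1/b)$.

For (ii), let $\mathsf W$ be the deletion step. Cryan, Guo and Mousa [6] proved that $\eta(Q,\mathsf W)\le1-1/r$ for every $r$-homogeneous strongly log-concave distribution, a class that includes these weighted bases. Also, $p(Q,\mathsf W)\ge e^{-\Delta}/m$ and $H\le1+r(\Delta+\log m)$. ∎

For $\Delta=0$, part (ii) is optimal in the worst case. Indeed, the example above with $\theta=1$ is the walk on a partition matroid with $m=rq$.

## V. Mixing Time Through Non-linear Entropy Contraction

In [1], a non-linear SDPI removes $Q_{\min}$ from the mixing bound. A similar improvement is available here. Suppose that $\Phi$ is a nonnegative nondecreasing function such that

$$D(P\mathsf W\|Q\mathsf W)\le D(P\|Q)-\Phi\big(D(P\|Q)\big)\quad\text{for all }P.\tag{10}$$

**Theorem 3.** *If (10) holds and $p(Q,\mathsf W)\ge p$, then for all $P$ and $\beta>1$,*

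$$D_\beta(P\mathsf W\|Q\mathsf W)\le D_\beta(P\|Q)-\frac{\Phi\big(D_\beta(P\|Q)\big)}{1+(\beta-1)\ell(p)}.$$

*Proof.* Let $f=P/Q$ and $u=f/\|f\|_\beta$. Then $\|u\|_1^\beta=\exp(-(\beta-1)D_\beta(P\|Q))$, so Lemma 2 with $\alpha=1$ gives $\operatorname{Ent}(u^\beta)\ge D_\beta(P\|Q)$. Apply (10) to the distribution $u^\beta Q$, and use (4):

$$\begin{aligned}(\beta-1)\big(D_\beta(P\|Q)-D_\beta(P\mathsf W\|Q\mathsf W)\big)&=-\log\|\mathsf W^*u\|_\beta^\beta\\&\ge1-\|\mathsf W^*u\|_\beta^\beta\\&\ge\frac{\Phi(D_\beta(P\|Q))}{\Lambda_\beta(p)}.\end{aligned}$$

The claim follows from (3). ∎

Thus, up to order $1+1/\ell(p)$, Rényi divergences obey (10) with $\Phi/2$ in place of $\Phi$. Other comparisons for Rényi contraction can be found in [16]. The next result is an entropic counterpart of the spectral profile bound [17].

**Theorem 4.** *Suppose that each of $\mathsf K$ and $\mathsf K^*$ factors as $\mathsf{WM}$, where $p(Q,\mathsf W)\ge p$ and $\mathsf W$ satisfies (10). Assume that $\Phi(h)\ge\kappa h$ for some $\kappa\in(0,1]$. For $\xi\in(0,1]$, we have $d_\infty(\mathsf K^n)\le\xi$ whenever*

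$$n\ge4\int_1^H\frac{dh}{\Phi(h)}+\frac2\kappa\Big(\log\frac1{p\xi}+7\Big).$$

*Proof.* Denote the integral by $I$, and put $\ell=\ell(p)$ and $\beta=1+1/\ell$. Let $h_j=D_\beta(\mathsf K^j(\cdot|x)\|Q)$, so that $h_0\le H$. Theorem 3 and data processing give $h_{j+1}\le h_j-\Phi(h_j)/2$. As long as $h_{j+1}\ge1$, monotonicity of $\Phi$ gives

$$\int_{h_{j+1}}^{h_j}\frac{dh}{\Phi(h)}\ge\frac12.$$

Hence $h_j\le1$ at $j=\lfloor2I\rfloor+1$. At that time, the density has $\beta$-norm at most $e$.

By Proposition 1, its $2$-norm is at most $e$ after a further $\lceil(\log\ell+\ell\log2)/\kappa\rceil$ steps. Since $\log\ell+\ell\log2\le\ell+1$, the total number $a$ of steps satisfies

$$a\le2I+\frac{\log(1/p)+5}\kappa.$$

The same argument applies to $\mathsf K^*$. Inequality (8) holds for this $a$, and Lemma 3 finishes the proof as before. ∎

For instance, if $\Phi(h)\ge\kappa h^{1+s}$ for $h\ge1$ and some $s>0$, then $I\le1/(s\kappa)$, and the bound does not depend on $Q_{\min}$.

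## VI. Mixing Time Through the Modified Log-Sobolev Inequality

Let $\mathsf S_t=e^{t(\mathsf K-\mathsf I)}$. The kernel $\mathsf K$ satisfies an MLSI with constant $\rho>0$ if $\eta(Q,\mathsf S_t)\le e^{-\rho t}$ for all $t\ge0$. The constant $\rho$ can be of larger order than the one-step contraction rate [18]. In addition, $\mathsf S_t$ has positive entries that can be far smaller than those of $\mathsf K$. A separate argument is therefore needed.

Let $\lambda$ be the log-Sobolev constant, that is, the largest number such that $\lambda\operatorname{Ent}(u^2)\le\mathbb E_Q[u\,(\mathsf I-\mathsf K)u]$ for all $u$. It is the same for $\mathsf K$ and $\mathsf K^*$.

**Theorem 5.** *Suppose that $\mathsf K$ and $\mathsf K^*$ satisfy an MLSI with constant $\rho$, and that their nonzero off-diagonal entries are at least $p$. Put $\kappa=\rho/(2+2\rho)$ and $L=\log(1/p)$. For $\xi\in(0,1]$, we have $d_\infty(\mathsf S_t)\le\xi$ whenever*

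$$t\ge\frac2\kappa\Big(\log\frac H\xi+5\Big)+\min\Big\{\frac{2L}\kappa,\ \frac{\log(3+L)}\lambda\Big\}.\tag{11}$$

*If $\mathsf K$ is reversible with nonnegative eigenvalues, then also $d_\infty(\mathsf K^t)\le\xi$ for integers $t$ satisfying (11).*

Linearizing the MLSI shows that $\rho\le4$, so $1/\kappa\le10/\rho$. The first option in (11) is thus the additive bound $O(\rho^{-1}\log\frac H{p\xi})$. The second refines the classical bound of order $\lambda^{-1}\log H$ from [8], since the factor $\log H$ now multiplies only $1/\rho$.

*Proof.* We first establish (5) for the resolvent

$$\mathsf R=\sum_{k\ge0}2^{-k-1}\mathsf K^k=\int_0^\infty e^{-t}\mathsf S_t\,dt.$$

Convexity gives $\eta(Q,\mathsf R)\le1/(1+\rho)$. Let $f=u^\beta$ and $F=\mathsf R^*f$, so that $F=(f+\mathsf K^*F)/2$.

For each $y$, define a random variable $V_y$ as follows. With probability $1/2$ it equals $f(y)$. Otherwise, it equals $F(X)$ with $X\sim\mathsf K^*(\cdot|y)$. Then $\mathbb EV_y=F(y)$. Moreover, $V_y\le2F(y)/p$: this is immediate when $X=y$, and every other possible outcome has probability at least $p/2$.

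By stationarity,

$$\sum_yQ(y)\operatorname{Ent}(V_y)=\tfrac12\big(\operatorname{Ent}(f)-\operatorname{Ent}(F)\big)\ge\kappa\operatorname{Ent}(f).$$

Jensen's inequality gives $F^{1/\beta}\ge\mathsf R^*u$, and therefore

$$\mathbb EV_y^{1/\beta}\ge\tfrac12\big(u+\mathsf K^*\mathsf R^*u\big)(y)=\mathsf R^*u(y).$$

Applying Lemma 1 to each $V_y$ and averaging, we obtain

$$\kappa\operatorname{Ent}(u^\beta)\le\Lambda_\beta(p/2)\big(\|u\|_\beta^\beta-\|\mathsf R^*u\|_\beta^\beta\big).$$

Thus Proposition 1 applies to $\mathsf R$, with $\ell:=\ell(p/2)\le3+L$.

Next, we show that $\mathsf S_n\le2\mathsf R^n$ entrywise for integers $n\ge1$. The coefficients of $\mathsf K^k$ in $\mathsf S_n$ and $\mathsf R^n$ are, respectively,

$$e^{-n}\frac{n^k}{k!}\qquad\text{and}\qquad\binom{n+k-1}k2^{-n-k}.$$

Their ratio $r_k$ satisfies $r_{k+1}/r_k=2n/(n+k)$, so it is largest at $k=n$. Stirling's bounds give

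$$r_n=2\Big(\frac{4n}e\Big)^n\frac{n!}{(2n)!}\le\sqrt2\,e^{1/12}<2.$$

We now find, in two ways, a time $a$ such that $\|\mathsf S_a(\cdot|x)/Q\|_2\le2e$ for all $x$. First, Proposition 1 with $\alpha=1+1/H$ and $\beta=2$ allows

$$a=\Big\lceil\frac{\log H+\ell\log2}\kappa\Big\rceil\le\frac{\log H+L+3}\kappa.$$

Alternatively, take $\alpha=1+1/(H\ell)$ and $\beta=1+1/\ell$. At time $\lceil(\log H+1)/\kappa\rceil$, the density has $\beta$-norm at most $2e$. By [8, Theorem 3.5], every finite chain satisfies $\|\mathsf S_s\|_{2\to q}\le1$ when $q\ge2$ and $e^{2\lambda s}\ge q-1$. Taking $q=1+\ell$ and using duality gives $\|\mathsf S_s^*\|_{\beta\to2}\le1$ for $s=(\log\ell)/(2\lambda)$. We can therefore also choose

$$a\le\frac{\log H+3}\kappa+\frac{\log(3+L)}{2\lambda}.$$

Both estimates hold for the reversed chain as well. For the smaller choice of $a$, (11) gives

$$t-2a\ge\frac2\kappa\Big(\log\frac1\xi+2\Big)\ge\frac4\rho\Big(\log\frac1\xi+2\Big).$$

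Lemma 3 yields $d_\infty(\mathsf S_t)\le4e^2e^{-\rho(t-2a)/2}\le4e^{-2}\xi^2\le\xi$.

Finally, suppose that $\mathsf K$ is reversible, with nontrivial eigenvalues $\mu_j\in[0,1]$ and corresponding orthonormal eigenfunctions $\phi_j$. Then

$$\frac{\mathsf K^t(y|x)}{Q(y)}-1=\sum_j\mu_j^t\phi_j(x)\phi_j(y).$$

By the Cauchy–Schwarz inequality, the largest absolute value is attained with $x=y$. Since $\mu_j^t\le e^{-t(1-\mu_j)}$, we conclude that $d_\infty(\mathsf K^t)\le d_\infty(\mathsf S_t)$. ∎

As an example, consider the lazy switch chain on simple $d$-regular bipartite graphs with $N$ vertices on each side, where $d\ge3$ is fixed and $N$ is large. Tikhomirov and Youssef [7] proved an MLSI with $\rho\ge c_d/N$, and deduced total variation mixing in time $O_d(N\log N)$. Here $1/p=O((Nd)^2)$ and $H\le1+Nd\log N$. Theorem 5 therefore gives $t^{\mathsf K}_{1+\xi}(0)=O_d(N\log(N/\xi))$, whereas (2) gives order $N\log^2N$.

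The entropy hypotheses in these theorems cannot be replaced by a bound on the total variation mixing time. Lamplighter walks are sparse, yet their total variation and pointwise mixing times can be far apart [19].

## VII. By-product: Pure Privacy from Entropy Contraction

A kernel is $\varepsilon$-locally differentially private ($\varepsilon$-LDP) if any two of its rows are within a factor $e^\varepsilon$ entrywise. Similarly, a family of distributions $(Q_z)$ indexed by datasets is $\varepsilon$-differentially private if $Q_z\le e^\varepsilon Q_{z'}$ for all neighboring $z,z'$. Our estimates protect both the initial state of a chain and the data that define its target.

**Corollary 2.** *Let $\varepsilon>0$, and let $n$ satisfy (6) with $\xi=(e^\varepsilon-1)/(e^\varepsilon+1)$.*

*(i) If $\mathsf K$ and $\mathsf K^*$ are $(\kappa,p)$-regular, then $\mathsf K^n$ is $\varepsilon$-LDP.*

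*(ii) Let $(Q_z)$ be $\varepsilon_0$-differentially private. Suppose that each $Q_z$ is stationary for a kernel $\mathsf K_z$ satisfying the assumptions of Theorem 2, with common values of $\kappa$ and $p$ and a common upper bound $H$. The state after $n$ steps of $\mathsf K_z$ is $(\varepsilon_0+\varepsilon)$-differentially private, even if the initial state depends on $z$.*

*Proof.* By Theorem 2, every output distribution lies between $1-\xi$ and $1+\xi$ times the corresponding stationary distribution. Both claims follow from $(1+\xi)/(1-\xi)=e^\varepsilon$. ∎

Part (i) complements [1, Lemma 3]. That result requires a Dobrushin coefficient below one, and its number of compositions grows with $\log(1/Q_{\min})$. Here the kernel may have rows with disjoint supports, and the dependence on $Q_{\min}$ is doubly logarithmic.

For part (ii), consider the exponential mechanism [20] over the bases of a matroid, with log-weights in $[0,\Delta]$, and let $\varepsilon\le1$. The generic way to obtain pure privacy is to push the total variation error below $\xi Q_{\min}$. Through (1), this gives a bound of order $r^2(\Delta+\log m)+r\log(1/\varepsilon)$ on the number of steps. Corollaries 1 and 2 show that $O(r(\Delta+\log(m/\varepsilon)))$ steps of the same walk suffice.
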